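\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,framed}
\newtheorem{theorem}{Theorem}[section]
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Two-Node Theorem for Greedy Load Management in Anycast-based CDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an anycast-based Content Distribution Network (CDN), some of the traffic admitted by one node lands on another. A node may therefore stay overloaded after diverting all the traffic that it controls. Sinha, Mani, Liu, Flavel and Maltz modeled a greedy load-management heuristic by a differential equation. They showed that a two-node system has no periodic orbit, and gave two conditions that exclude such overload. Their proof uses Dulac's criterion and linearization at four equilibria. In this paper, we replace these tools by one integration by parts and one passage to the limit. As in the original analysis, arrival rates are constant, and the overload results assume initial routing probabilities strictly between $0$ and $1$. The two overload conditions were originally derived for equal capacities, and we show that their printed forms can fail otherwise. Our proof gives conditions valid for all positive capacities, which include the original ones when the capacities agree. Finally, we show that the overload criterion produced by the proof is exact for two nodes.
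\end{abstract}
\end{frontmatter}

\section{Introduction}
A CDN shortens response times by serving users from nearby proxies. Under anycast addressing the proxies have a common address, and Internet routing decides which of them receives a request. In the \emph{FastRoute} architecture \cite{fastroute}, a \emph{node} consists of a proxy and a DNS server, and the server protects its proxy by diverting users to a remote data-center. It acts greedily, diverting more users when the proxy is above capacity and fewer when it is below. However, only a fraction of the traffic admitted by a node reaches that node's own proxy. This fraction is called the node's \emph{self-correlation}. The remainder spills over to other nodes, which have no direct control over it.

Sinha \emph{et al.} \cite{allerton}, \cite{source} study this setting. They propose a dual algorithm, whose convergence they deduce from standard subgradient theory, and they analyze the greedy heuristic as a dynamical system. Our subject is the main theorem of that analysis \cite[Theorem 4.3]{source}, which concerns two nodes. It says that there are no periodic orbits. It also says that persistent overload is avoided at all arrival rates if both self-correlations exceed $\frac12$, and below explicit arrival rates if both are less than $\frac12$. The proof of these last two assertions takes the two capacities to be equal.

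Similar equations have a long history in population dynamics. Hirsch \cite{hirsch} proves that solutions of planar cooperative systems are eventually monotone, a result that applies here after one coordinate is reflected. MacArthur \cite{macarthur} shows that competition for resources minimizes a quadratic form. His idea is the closest predecessor of our argument against periodic orbits. The log-odds coordinates that we use are standard for replicator equations, and our overload criterion is an analogue of the condition under which one Lotka--Volterra competitor keeps out another; see \cite{hs} for both topics.

This paper makes the following contributions:
\begin{itemize}
\item In Section \ref{sec:example}, we show by example that the two overload assertions of \cite{source} are false if read literally with unequal capacities.
\item In Section \ref{sec:main}, we state the two-node theorem in a form valid for all positive capacities, with constant arrival rates and, for the overload assertions, interior initial conditions. Its proof, in Appendix \ref{pf:main}, consists of two short paragraphs of one-variable calculus and uses no result of the works above.
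\item In Section \ref{sec:exact}, we show under the same assumptions that the criterion found in this proof is exact. The main proof does not depend on this addition.
\item In Section \ref{sec:compare}, we compare the proof with the original one and with the classical alternatives.
\end{itemize}

\section{System Model}\label{sec:model}
We use the two-node model of \cite{source}.

\textbf{Nodes and loads:} Node $i\in\{1,2\}$ has a constant arrival rate $A_i\ge0$ and a capacity $T_i>0$. At time $t$ it admits a fraction $x_i(t)\in[0,1]$ of its arrivals and diverts the rest. The self-correlations of nodes $1$ and $2$ are $\alpha,\beta\in[0,1]$, so the loads on the proxies are
\begin{equation}\label{loads}
\begin{aligned}
S_1&=\alpha A_1x_1+(1-\beta)A_2x_2,\\
S_2&=(1-\alpha)A_1x_1+\beta A_2x_2 .
\end{aligned}
\end{equation}
We abbreviate this as $\bm S=\bm B\bm x$. All entries $B_{ij}$ are non-negative.

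\textbf{Control law:} For a fixed gain $\kappa>0$, the greedy heuristic is
\begin{equation}\label{ode}
\dot x_i=r_i\,(T_i-S_i),\qquad r_i\equiv\kappa x_i(1-x_i)\ge0 .
\end{equation}
A \emph{trajectory} is a solution with $\bm x(0)\in(0,1)^2$. This initial condition is the one used in \cite[Theorem 4.1]{source}. It is needed because a coordinate started at $0$ or $1$ never moves.

In the coordinates $u_i=\log\frac{x_i}{1-x_i}$, Eqn.~\eqref{ode} reads $\dot u_i=\kappa(T_i-S_i)$. The right side is smooth and bounded on $\mathbb R^2$, so trajectories exist for all time and stay in $(0,1)^2$. Integrating $\dot u_i$ also shows that, as $t\to\infty$,
\begin{equation}\label{rule}
\liminf S_i>T_i\ \Longrightarrow\ x_i\to0,
\qquad
\limsup S_i<T_i\ \Longrightarrow\ x_i\to1 .
\end{equation}

\textbf{Overload:} Following \cite[Section 4.2]{source}, node $i$ suffers a \emph{locally uncontrollable overload} along a trajectory if $x_i\to0$ and $S_i$ tends to a limit greater than $T_i$. The system is \emph{locally controllable} if this happens at neither node along any trajectory.

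\section{The Greedy Heuristic on Two Nodes}

\subsection{Unequal Capacities: An Example}\label{sec:example}
Part (1) of \cite[Theorem 4.3]{source} excludes periodic orbits for all parameters. Parts (2) and (3) assert local controllability under the respective conditions
\begin{gather}
\alpha,\beta>\tfrac12, \label{old2}\\
\alpha,\beta<\tfrac12,\qquad A_1<\frac{T_1}{1-\alpha},\qquad A_2<\frac{T_2}{1-\beta}. \label{old3}
\end{gather}
The proof of these two parts \cite[Appendix 7.5]{source} works with a single capacity $T_1=T_2=T$, although the statement does not say so.

This restriction cannot be dropped. Take $(T_1,T_2)=(1,9)$, $(A_1,A_2)=(1,8)$ and $\alpha=\beta\in\{\frac14,\frac34\}$. The value $\frac34$ satisfies \eqref{old2}, and the value $\frac14$ satisfies \eqref{old3}. In both cases $S_2\le7<T_2$, so $x_2\to1$ by \eqref{rule}. Hence $\liminf S_1\ge8(1-\beta)\ge2>T_1$, and \eqref{rule} gives $x_1\to0$. Thus $S_1\to8(1-\beta)$, and node $1$ suffers a locally uncontrollable overload along \emph{every} trajectory.

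\subsection{Excluding Oscillation and Overload}\label{sec:main}
The next theorem gives the correct dependence on the capacities.

\begin{framed}
\begin{theorem}\label{thm:main}
Consider the system \eqref{loads}--\eqref{ode} with constants $A_1,A_2\ge0$, $T_1,T_2,\kappa>0$ and $\alpha,\beta\in[0,1]$.\\
1) Every periodic solution in $[0,1]^2$ is constant.\\
2) If $\alpha\ge\frac{T_1}{T_1+T_2}$ and $\beta\ge\frac{T_2}{T_1+T_2}$, the system is locally controllable, whatever the arrival rates.\\
3) If $(1-\alpha)A_1\le T_2$ and $(1-\beta)A_2\le T_1$, the system is locally controllable.
\end{theorem}
\end{framed}
\begin{proof}
For part (1) we integrate $(T_i-S_i)\dot x_i$ over a period. For parts (2) and (3) we let $t\to\infty$ in \eqref{loads}, and find that a locally uncontrollable overload at node $1$ forces
\begin{equation}\label{crit}
\beta<\frac{T_2}{T_1+T_2}\qquad\text{and}\qquad(1-\beta)A_2>T_1 .
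\end{equation}
The complete argument is in Appendix \ref{pf:main}.
\end{proof}

\paragraph*{Discussion} When $T_1=T_2$, the hypothesis of part (2) is $\alpha,\beta\ge\frac12$, and that of part (3) follows from \eqref{old3}. We therefore recover the theorem of \cite{source}, together with its boundary cases.

The proof also explains why the arrival rates play no role in part (2). Suppose that node $1$ has diverted all of its own traffic. In the steady state, node $2$ admits no more than its own proxy can bear. If at least half of that traffic stays at node $2$, then the spill-over fits into a proxy of the same size.

\subsection{Exactness of the Overload Criterion}\label{sec:exact}
Condition \eqref{crit} is also sufficient for overload along some trajectory. To show this we use the existence of a steady state. That fact is an instance of Hirsch's theorem \cite{hirsch}, and we include a direct proof.

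\begin{framed}
\begin{theorem}\label{thm:exact}
Let the parameters be as in Theorem \ref{thm:main}.\\
1) Every trajectory converges.\\
2) If \eqref{crit} holds, node $1$ suffers a locally uncontrollable overload for a non-empty open set of initial conditions. If \eqref{crit} fails, then $S_1(\infty)\le T_1$ along every trajectory. The same holds for node $2$ after exchanging the indices $1,2$ and the parameters $\alpha,\beta$.
\end{theorem}
\end{framed}
\begin{proof}
This is proved in Appendix \ref{pf:exact}.
\end{proof}

\section{Comparison of the Proofs}\label{sec:compare}
\textbf{Periodic orbits:} The proof in \cite{source} introduces the multiplier $1/\big(x_1x_2(1-x_1)(1-x_2)\big)$, computes a divergence and applies Dulac's criterion. That criterion rests on the Jordan curve theorem and Green's theorem. The divergence vanishes identically when $\alpha=\beta=0$, so this case is left undecided. Our argument uses no multiplier and no plane topology, and it covers all parameters and the boundary of the square at once.

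Among the classical alternatives, the monotonicity route has to follow the signs of both velocities over time, as in Appendix \ref{pf:exact}. MacArthur's route weights the two equations by $B_{21}$ and $B_{12}$ and builds a quadratic Lyapunov function, with a separate case when a weight vanishes. Our argument is a shortened form of the latter. It applies the familiar energy-balance device of multiplying by the velocity to each equation separately. This removes both the construction of the function and the case distinction.

\textbf{Overload:} The larger saving is here. The proof in \cite{source} computes the Jacobian, locates four boundary equilibria, determines the signs of the eigenvalues at each, and combines the resulting parameter regions. It concludes that the undesirable equilibria are unstable. A further step is then needed to cover every trajectory, because a saddle attracts its stable manifold. Our proof needs no list of equilibria, no Jacobian and no stability theory. It applies directly to each trajectory and gives parts (2) and (3) together.

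\section{Conclusion}
We have given an elementary proof of the two-node theorem for the greedy heuristic with constant arrival rates. The proof corrects the overload conditions for unequal capacities, and it yields an exact criterion for trajectories starting in the open unit square. Both of its steps use the fact that each node has only one neighbor. The extension to larger networks, proposed in \cite{source}, is not addressed here.

\begin{thebibliography}{9}
\bibitem{fastroute} A.~Flavel, P.~Mani, D.~Maltz, N.~Holt, J.~Liu, Y.~Chen, O.~Surmachev, FastRoute: A scalable load-aware anycast routing architecture for modern CDNs, in: Proc.\ USENIX NSDI, 2015.
\bibitem{hirsch} M.~W.~Hirsch, Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere, SIAM J.\ Math.\ Anal.\ 16 (1985) 423--439.
\bibitem{hs} J.~Hofbauer, K.~Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.
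\bibitem{macarthur} R.~MacArthur, Species packing, and what competition minimizes, Proc.\ Natl.\ Acad.\ Sci.\ USA 64 (1969) 1369--1371.
\bibitem{allerton} A.~Sinha, P.~Mani, J.~Liu, A.~Flavel, D.~Maltz, Distributed load management in anycast-based CDNs, in: Proc.\ 53rd Allerton Conference, 2015. arXiv:1509.08194.
\bibitem{source} A.~Sinha, P.~Mani, J.~Liu, A.~Flavel, D.~Maltz, Distributed load management algorithms in anycast-based CDNs, 2016. arXiv:1603.00406.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
\textbf{Part (1) [periodic solutions].}
Let $\bm x$ have period $\tau>0$, and put
\[
I_i=\int_0^\tau(T_i-S_i)\,\dot x_i\,dt,
\qquad
J=\int_0^\tau x_1\dot x_2\,dt=-\int_0^\tau x_2\dot x_1\,dt .
\]
By \eqref{ode}, the integrand of $I_i$ is $r_i(T_i-S_i)^2$. Hence $I_i\ge0$, with equality only if $x_i$ is constant. Since $\dot x_i$ and $x_i\dot x_i$ integrate to zero over a period,
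\[
I_1=B_{12}\,J,\qquad I_2=-B_{21}\,J .
\]
These numbers cannot both be positive, so one coordinate is constant. Then $J=0$, so $I_1=I_2=0$ and both coordinates are constant.

\medskip\noindent
\textbf{Parts (2) and (3) [overload].}
Suppose that $x_1\to0$ and $S_1\to s>T_1$ along a trajectory. By \eqref{loads}, $(1-\beta)A_2x_2\to s>0$. Hence $A_2x_2$ has a limit $y\in(0,A_2]$, with $s=(1-\beta)y$ and $S_2\to\beta y$. Since $x_2\not\to0$, Eqn.~\eqref{rule} shows that this last limit is at most $T_2$. Thus
\[
T_1<(1-\beta)\,y\le(1-\beta)A_2,\qquad \beta y\le T_2 .
\]
It follows that $\beta yT_1\le T_1T_2<(1-\beta)yT_2$, that is, $\beta<T_2/(T_1+T_2)$. We have proved \eqref{crit}. Its first inequality contradicts the hypothesis of part (2), and its second contradicts that of part (3). Both hypotheses are symmetric in the nodes, so overload at node $2$ is excluded as well. \hfill$\blacksquare$
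\end{proof}

\paragraph*{Remark} The proof in \cite{source} aims to exclude every steady state with a zero coordinate, whether or not it is overloaded. The argument above does this too. If $\bm x$ converges and $x_1\to0$, then $S_1(\infty)\ge T_1>0$ by \eqref{rule}, and the same lines give \eqref{crit} with weak inequalities. This is impossible when the hypotheses of part (2) or part (3) hold strictly, as they do in \cite{source}.

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}
\begin{proof}
\textbf{Part (1) [convergence].}
Let $E_i(t)=\exp\big(\int_0^tB_{ii}r_i\big)$ and $w_i=E_i\,(T_i-S_i)$, so that $w_i$ has the sign of $\dot x_i$. Differentiating and using \eqref{ode}, we obtain
\[
\dot w_1=-a\,w_2,\qquad \dot w_2=-b\,w_1,
\]
where $a=B_{12}r_2E_1/E_2\ge0$ and $b=B_{21}r_1E_2/E_1\ge0$. The product $p=w_1w_2$ satisfies $\dot p=-aw_2^2-bw_1^2\le0$. Hence, from some time on, $p$ is either nowhere zero or identically zero. In the first case neither $w_i$ changes sign. In the second case $\frac{d}{dt}w_1^2=-2ap=0$ and $\frac{d}{dt}w_2^2=-2bp=0$, so both $w_i$ are constant. In either case each $x_i$ is eventually monotone. Being bounded, it converges.

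\medskip\noindent
\textbf{Part (2) [exactness].}
By part (1), $S_1(\infty)$ exists. If it exceeds $T_1$, then $x_1\to0$ by \eqref{rule}, and \eqref{crit} holds by Appendix \ref{pf:main}. This settles the case in which \eqref{crit} fails.

Now assume \eqref{crit}. Then $T_1<B_{12}$ and $B_{22}T_1<B_{12}T_2$. Taking $c$ slightly larger than $T_1/B_{12}$ and $\varepsilon$ small, we find $c,\varepsilon\in(0,1)$ with
\[
B_{12}\,c>T_1,\qquad B_{21}\,\varepsilon+B_{22}\,c<T_2 .
\]
Consider a trajectory starting in $Q=(0,\varepsilon)\times(c,1)$. While it is in $Q$ we have $S_1\ge B_{12}c>T_1$, so $x_1$ decreases. A first exit from $Q$ would therefore occur at a point with $x_1<\varepsilon$, $x_2=c$ and $\dot x_2\le0$. At such a point $S_2<T_2$, so $\dot x_2>0$, a contradiction. The trajectory thus stays in $Q$. Hence $S_1(\infty)\ge B_{12}c>T_1$, and $x_1\to0$ by \eqref{rule}. The assertion for node $2$ follows by symmetry. \hfill$\blacksquare$
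\end{proof}

\end{document}
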